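\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}

\title{Rewards That Need Not Expire:\\
\normalsize A Short Proof of When Summarized Advice Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When can a single final report motivate a forecaster as well as a menu of rewards that changes over time? In a model with a binary state, bounded rewards and at most one privately observed signal, Li and Libgober showed that it can if silence is uninformative, if signals reveal the state, or if there is only one kind of signal. We give a short, self-contained proof. In the single-signal case, previously the hardest, it is enough to keep the rewards the agent actually uses and remove their deadlines. For revealing signals we write down an optimal rule directly. We also shorten the proof of their partial converse, which concerns two noisy signals, slow drift, a prior below one half, sufficiently cheap effort and a long horizon.
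\end{abstract}

\noindent{\small\textbf{Keywords---} Scoring rules, information acquisition, dynamic moral hazard.}

\noindent{\small\textbf{JEL---} D82, D83}

\section{Introduction}

\subsection{Overview}

This paper gives a simpler proof of the main result of \citet{LL}, henceforth LL. Their designer wants a forecaster to search for evidence for as long as possible. She can let his reward depend on when he reports, or she can use a scoring rule, which asks for one report at the end. LL prove that a scoring rule achieves the maximum in three learning environments (their Theorems 2--4), and that it can fall short outside them (their Theorem 5).

We prove all four statements, including the specific forms of the optimal rules, from the definition of the model. LL first develop a description of optimal dynamic contracts (their Theorem 1). Our arguments do not need that description, and we do not reprove it.

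\subsection{Model Summary}

The model is that of LL. An agent privately runs costly trials to learn about a binary state. A trial produces either a signal, which ends learning, or nothing, which moves his belief weakly toward state $0$. At some date he selects a state-contingent reward from the current menu. Since he can always wait for a reward offered later, the only extra power of a dynamic contract is that rewards can \emph{expire}.

\subsection{Results and Intuition}

The largest simplification concerns the environment with one kind of signal (Theorem~\ref{thm:single}). LL select an optimal contract by two extremal criteria, show that its stopping payoff is convex in the belief, turn that function into a scoring rule, and flatten the rule to respect the bounds on rewards. Both the convexity and the flattening require a case analysis.

We construct no new rewards. Take any contract, collect the rewards the agent may end up choosing, and offer them all permanently. If he now quits sooner, it must be to take a reward that used to have expired, one that he chose after an early signal. That reward is then attractive at a high belief and at a low belief, and hence at every belief in between. But all the beliefs he could reach between the two dates lie in that interval. The trials run between those dates were therefore wasted under the original contract, which is a contradiction.

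The other results start from one deviation: the agent can skip his last trial and make up its outcome. This bounds the effort cost that any contract can cover. When silence is uninformative, a rule with two options attains the bound in every period (Theorem~\ref{thm:stationary}). When signals reveal the state, we pay just enough for discovering state $1$ to cover the last trial. The first and last incentive constraints of the original contract show that this rule works (Theorem~\ref{thm:perfect}).

For the partial converse, suppose that there are two noisy signals, slow drift, a prior below one half, sufficiently cheap effort and a long horizon. A dynamic contract then nearly attains the bound, and a scoring rule that did as well would fail to get the agent started (Theorem~\ref{thm:gap}). We show this by bounding one convex function at two points. This replaces the secant estimates and the tail bound on arrival times in LL, and it gives an explicit threshold for the drift.

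\subsection{Related Literature}

Proper scoring rules were characterized by \citet{McCarthy} and \citet{Savage}, and \citet{Osband} studied their use to motivate learning. \citet{LHSW} show that V-shaped rules maximize the gain from a one-time effort choice when scores are bounded; \citet{LS} treat agents with exponential utility. The bound in our Lemma~\ref{lem:last} is the optimal value in Theorem 3.1 of \citet{LHSW}, specialized to a binary state. We derive it by a standard total variation argument.

Among dynamic models, \citet{GM} study hidden sequential testing with conclusive evidence, \citet{DPS} screen forecasters by ability, and \citet{HLi} studies private findings when success is contractible. These papers address different design problems. The only earlier proofs of our four theorems that we know of are those of LL.

Several ingredients also come from LL. Lemma~\ref{lem:stop} is their reduction to stopping strategies. They pool rewards across dates in the stationary case and in the two-period case (Section OA 6); our contribution is to show that pooling works at every horizon when there is one kind of signal. They note that monotone post-signal beliefs matter for that case (Section 7.2). The reward in Theorem~\ref{thm:perfect} inverts their formula for the stopping belief under conclusive good news in continuous time (Section OA 5). Finally, Theorem~\ref{thm:gap} uses their myopic-incentive contract, shifted by one period, and their insight that a rule tuned to a late belief is too weak at the prior.

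\section{Model}

The state $\theta\in\{0,1\}$ equals $1$ with prior probability $D\in(0,1)$. It becomes public after a finite number $T$ of periods.

\subsection{Information Acquisition}

In each period the agent may privately run a \emph{trial} at cost $c>0$. In state $\theta$, a trial yields the signal $s\in S$ with probability $\lambda_\theta^s$. It yields the null outcome $N$ with probability $\lambda_\theta^N=q_\theta=1-\lambda_\theta$, where $\lambda_\theta=\sum_{s\in S}\lambda_\theta^s$. Outcomes are private and unverifiable, and nothing more can be learned after a signal. We label the states so that $\lambda_1\ge\lambda_0$. Define
\[
\pi_t=(\pi_{t,0},\pi_{t,1})=\bigl((1-D)q_0^t,\;Dq_1^t\bigr),\qquad
P_t=\pi_{t,0}+\pi_{t,1},\qquad
\mu_t=\pi_{t,1}/P_t .
\]
Thus $P_t$ is the probability of $t$ null trials, and $\mu_t$ is the belief in state $1$ after them. This belief is weakly decreasing in $t$.\footnote{If $\lambda_0=1$, the first trial always ends learning, so we take $T=1$. With this convention $P_t>0$ for all $t<T$.} The environment is
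\begin{enumerate}
\item \textbf{stationary} if $\lambda_0=\lambda_1$;
\item \textbf{perfect-learning} if $\lambda_0^s\lambda_1^s=0$ for all $s\in S$;
\item \textbf{single-signal} if $|S|=1$.
\end{enumerate}

\subsection{Contracting}

A contract $\M$ is a deterministic sequence of nonempty compact menus $\M_1,\dots,\M_T\subseteq[0,1]^2$.\footnote{Compactness only ensures that maxima exist. Taking closures leaves the agent's supremum payoff unchanged, so it preserves every best response.} At one date $t$ of his choice, after seeing the outcome of any trial at that date, the agent selects $r=(r_0,r_1)\in\M_t$. His payoff is $r_\theta$ minus the cost of his trials. We write
\[
u(\mu,r)=(1-\mu)r_0+\mu r_1 .
\]
Let $\tau(\M)$ be the largest number of trials that a best response runs when no signal arrives. The designer maximizes this number, and $\tau^*=\max_\M\tau(\M)$ denotes maximum effort.

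\subsection{Static Implementation}

\begin{definition}[Static Contracts]
A contract is static if it offers the same menu $A$ at every date. It is V-shaped with parameters $r_0,r_1$ if $A=\{(r_0,0),(0,r_1)\}$. Its kink is the belief $r_0/(r_0+r_1)$ at which these two options are equally good.
\end{definition}

Static contracts and scoring rules are interchangeable. A menu defines a proper scoring rule by assigning to each reported belief a best element of the menu, and a scoring rule defines the menu of its reward vectors. The question is whether some static contract $A$ has $\tau(A)=\tau^*$.

\section{Two Facts about Dynamic Incentives}

\subsection{Stopping Strategies}

Let $A_t=\bigcup_{j\ge t}\M_j$ be the set of rewards that have not expired by date $t$, and put $A_0=A_1$. For $0\le k\le T$, \emph{plan $k$} runs trials at dates $1,\dots,k$, stopping early if a signal arrives. On stopping after $t$ trials, it takes a best element of $A_t$, waiting for it if necessary. Let $W_k$ be the expected payoff of plan $k$.

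\begin{lemma}[Working and Stopping]\label{lem:stop}
The number $\tau=\tau(\M)$ is the largest maximizer of $W_k$. Let $V_t$ be the continuation payoff of plan $\tau$ after $t$ null trials, excluding sunk costs. Then
\begin{equation}\label{eq:work}
V_t\ge u(\mu_t,r)\qquad\text{for all }0\le t<\tau\text{ and }r\in A_t. \tag{IC}
\end{equation}
If $\tau<T$, then after $\tau$ null trials stopping is strictly better than any continuation that runs another trial.
\end{lemma}

\begin{proof}
Trials after a signal or after selecting a reward are wasteful. Consider a pure strategy without such trials that runs $k$ trials absent a signal. Its $j$th trial occurs at date $j$ or later, so a reward selected after $j$ trials lies in $A_j$. Probabilities and costs do not depend on dates. The strategy therefore earns at most $W_k$. Mixed strategies average over pure ones, so the first claim follows.

For $t<k$, the difference $W_k-W_t$ is $P_t$ times the gain from following plan $k$, rather than stopping, after $t$ null trials. Taking $k=\tau$ gives \eqref{eq:work}, and taking $t=\tau$ gives the last claim.
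\end{proof}

\subsection{The Last Trial}

Let $\delta=\sum_{x\in S\cup\{N\}}\max\{\lambda_1^x-\lambda_0^x,0\}$ be the total variation distance between the distributions of a trial's outcome in the two states.

\begin{lemma}[Making Up the Last Outcome]\label{lem:last}
If $\tau=\tau(\M)\ge1$, then $c\le\delta\min\{\mu_{\tau-1},1-\mu_{\tau-1}\}$.
\end{lemma}

\begin{proof}
Let $r^x\in A_\tau$ be the reward selected after outcome $x$ of trial $\tau$. The agent could skip this trial, draw $x$ with probability $\lambda_0^x$, and select $r^x$. He saves $c$. His expected reward is unchanged in state $0$, and in state $1$ it falls by $\sum_x(\lambda_1^x-\lambda_0^x)r_1^x\le\delta$. Hence $c\le\delta\mu_{\tau-1}$. Drawing $x$ with probability $\lambda_1^x$ gives the other bound.
\end{proof}

\section{When Scoring Rules Implement Maximum Effort}\label{sec:static}

The next three theorems contain Theorems 2, 3 and 4 of LL, respectively. Their proofs are in Appendix~\ref{apx:static}.

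\subsection{Stationary Environment}

\begin{theorem}[Stationary Environment]\label{thm:stationary}
If $\lambda_0=\lambda_1$, then the V-shaped contract
\[
\Bigl\{\Bigl(\frac{m}{1-D},\,0\Bigr),\ \Bigl(0,\,\frac mD\Bigr)\Bigr\},\qquad m=\min\{D,1-D\},
\]
whose kink is at $D$, induces effort $\tau^*$.
\end{theorem}

The belief does not move until a signal arrives, and this contract makes each trial worth exactly the bound in Lemma~\ref{lem:last}.

\subsection{Perfect-learning Environment}

\begin{theorem}[Perfect-learning Environment]\label{thm:perfect}
If every signal reveals the state, then for some $\beta\in(0,1]$ the V-shaped contract $\{(1,0),(0,\beta)\}$ induces effort $\tau^*$. If $\tau^*\ge1$, one can take
\[
\beta=\frac{c}{\lambda_1\mu_{\tau^*-1}} .
\]
\end{theorem}

This choice of $\beta$ keeps the agent from quitting early to bet on state $0$. Quitting to bet on state $1$ is a danger at the outset, when that state is most likely. We rule it out using the fact that the agent was willing both to start and to finish under the original contract.

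\subsection{Single-signal Environment}

\begin{theorem}[Single-signal Environment]\label{thm:single}
Suppose $|S|=1$, and let $\M$ be any contract, with $\tau=\tau(\M)$. Let $r^t$ be the reward that plan $\tau$ selects after a signal at trial $t$, and let $z$ be the reward it selects after $\tau$ null trials. Then the static contract
\[
A=\{r^1,\dots,r^\tau,z\}
\]
satisfies $\tau(A)\ge\tau$. In particular, some scoring rule induces effort $\tau^*$.
\end{theorem}

The proof rests on the ordering of beliefs. A signal moves the belief up, but a later signal leaves it weakly lower than an earlier one would have.

\section{When Scoring Rules Fall Short}

Now let $S=\{L,R\}$, and write $\Delta=\lambda_1^R-\lambda_0^R$ and $\eta=\lambda_1-\lambda_0$.

\begin{theorem}[Noisy Signals and Slow Drift]\label{thm:gap}
Fix $D\in(0,\frac12)$ and $c,\kappa_0,\kappa>0$. Suppose that
\begin{itemize}
\item $D\Delta\ge c+\kappa_0$; \hfill (sufficient incentive)
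\item $\lambda_\theta^s\in[\kappa,\frac14]$ for all $\theta$ and all $s\in\{L,R\}$; \hfill (noisy signals)
\item $0<\eta<\kappa_0c^2\kappa^2$; \hfill (slow drift)
\item $\mu_T<c/\Delta$. \hfill (sufficient horizon)
\end{itemize}
Then every static contract $A$ has $\tau(A)<\tau^*$.
\end{theorem}

This is Theorem 5 of LL, with the explicit value $\kappa_0c^2\kappa^2$ for their $\epsilon$. They require $T$ to be at least the last $t$ with $\mu_{t-1}\ge\min\{\frac12,c/\Delta\}$. Since $c/\Delta<D<\frac12$, that is our horizon condition.

The proof is in Appendix~\ref{apx:gap}. Expiring rewards can keep the agent working until his belief is close to $c/\Delta$. A static menu that matches this must contain an option paying almost $1$ in state $1$. Measured against that option, a trial barely covers its cost at the final belief and is almost worthless at belief $1$. By convexity it loses money at the prior, and later trials cannot make up the loss.

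\section{Additional Observations and Final Remarks}

\subsection{Maximum Effort under Perfect Learning}

The proof of Theorem~\ref{thm:perfect} reduces implementability to two inequalities, so it also determines $\tau^*$.

\begin{corollary}\label{cor:formula}
In a perfect-learning environment, $\tau^*$ is the largest $\tau\in\{1,\dots,T\}$ such that
\[
c\le\lambda_1\mu_{\tau-1}
\qquad\text{and}\qquad
c\Bigl(\sum_{t=0}^{\tau-2}P_t+\frac{P_{\tau-1}}{\lambda_1}\Bigr)\le1-D .
\]
If there is no such $\tau$, then $\tau^*=0$.
\end{corollary}

\subsection{Final Remarks}

The proof of Theorem~\ref{thm:single} does not use the bounds on rewards, and it offers only rewards that the original contract offered. The theorem therefore remains true when $[0,1]^2$ is replaced by any nonempty compact subset of $\mathbb R^2$, such as a finite pay scale. With one kind of signal, deadlines do not increase maximum effort whichever such set the designer must draw from.

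\appendix

\section{Optimality of Scoring Rules}\label{apx:static}

\subsection{Stationary Environment}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
We may assume $\tau^*\ge1$. Since $\mu_t=D$ for all $t<T$, Lemma~\ref{lem:last} gives $c\le m\delta$. Under the stated contract, stopping without a signal yields $m$. Running one more trial and then choosing the better option yields
\[
m\sum_{x\in S\cup\{N\}}\max\{\lambda_0^x,\lambda_1^x\}-c=m(1+\delta)-c\ge m .
\]
By Lemma~\ref{lem:stop}, the contract induces effort $T$.
\end{proof}

\subsection{Perfect-learning Environment}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
We may assume $\tau=\tau^*\ge1$. Here $\delta=\lambda_1$, so Lemma~\ref{lem:last} shows that $\beta=c/(\lambda_1\mu_{\tau-1})$ is well defined and lies in $(0,1]$. Let $C=c\sum_{t<\tau}P_t$ be the expected cost of plan $\tau$.

\medskip\noindent\textbf{Step One: A necessary condition.} We show that
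\begin{equation}\label{eq:key}
C+\pi_{\tau,1}\beta\le1-D .
\end{equation}
Take a contract that induces $\tau$. Let $B$ be the largest state-$1$ reward it offers, and let $z$ be the reward selected after $\tau$ null trials. Every reward is coordinatewise at most $(1,B)$. Put $\ell=(1,B)-z\ge0$. By \eqref{eq:work} at $t=0$,
\[
DB\le V_0\le(1-D)+DB-\pi_\tau\cdot\ell-C,
\]
so $C+\pi_\tau\cdot\ell\le1-D$. Compared with taking $z$ at once, the last trial helps only if a signal arrives, and then by at most $\ell_\theta$ in state $\theta$. So \eqref{eq:work} at $t=\tau-1$ gives
\[
\pi_{\tau-1,1}\lambda_1\beta=cP_{\tau-1}\le\pi_{\tau-1,0}\lambda_0\ell_0+\pi_{\tau-1,1}\lambda_1\ell_1 .
\]
Multiply by $q_1/\lambda_1$ and use $\lambda_0q_1/\lambda_1\le q_0$. This yields $\pi_{\tau,1}\beta\le\pi_\tau\cdot\ell$, and \eqref{eq:key} follows.

\medskip\noindent\textbf{Step Two: The condition is sufficient.} Now offer $\{(1,0),(0,\beta)\}$. The agent can run up to $\tau$ trials and take $(1,0)$ unless state $1$ is revealed. By \eqref{eq:key},
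\[
W_\tau\ge(1-D)+(D-\pi_{\tau,1})\beta-C\ge D\beta .
\]
Suppose this contract induces effort $k<\tau$. If the agent takes $(1,0)$ after $k$ null trials, then one more trial, switching only if state $1$ is revealed, gains $\mu_k\lambda_1\beta-c\ge0$. This contradicts Lemma~\ref{lem:stop}.

So he takes $(0,\beta)$. One more trial, switching only if state $0$ is revealed, gains $(1-\mu_k)\lambda_0-c$, which must be negative. Since $\mu_t\ge\mu_k$ for $t<k$,
\[
W_k=D\beta+\sum_{t<k}P_t\bigl[(1-\mu_t)\lambda_0-c\bigr]\le D\beta\le W_\tau .
\]
Thus $k$ is not the largest maximizer, again contradicting Lemma~\ref{lem:stop}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
With $\beta=c/(\lambda_1\mu_{\tau-1})$ we have $\pi_{\tau,1}\beta=cP_{\tau-1}q_1/\lambda_1$. The two conditions are therefore $\beta\le1$ and \eqref{eq:key}. We showed that they hold at $\tau^*$ if $\tau^*\ge1$. Step Two uses nothing else about $\tau$, so any $\tau$ satisfying them is at most $\tau^*$.
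\end{proof}

\subsection{Single-signal Environment}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume $\tau\ge1$. Let $\nu_j$ be the belief after a signal at trial $j\le\tau$.\footnote{The probability $\pi_{j-1}\cdot(\lambda_0,\lambda_1)$ of this event is weakly decreasing in $j$. It is positive at $j=\tau$, since otherwise the last trial would be wasted. So $\nu_j$ is well defined.} Since $\lambda_1\ge\lambda_0$ and $\mu_j$ is weakly decreasing, Bayes' rule gives
\begin{equation}\label{eq:order}
\mu_k\le\nu_j\le\nu_t\qquad\text{whenever }1\le t\le j\le k\le\tau .
\end{equation}
Below, $A_t$ and $V_t$ refer to the original contract $\M$.

Suppose $k=\tau(A)<\tau$, and let $a$ be a best element of $A$ at belief $\mu_k$. Completing the original plan is feasible under $A$, so Lemma~\ref{lem:stop} gives
\[
V_k<u(\mu_k,a).
\]
By \eqref{eq:work}, $a\notin A_k$. Hence $a=r^t$ for some $t<k$. Fix $j$ with $t<j\le k$. The reward $a$ is at least as good as $r^j$ at belief $\nu_t$, because $r^j\in A_t$. It is also at least as good at belief $\mu_k$, because $r^j\in A$. Since $u$ is affine in the belief, \eqref{eq:order} implies
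\[
u(\nu_j,r^j)\le u(\nu_j,a).
\]
Now follow the original plan after $t$ null trials. The agent pays at least $c$, and then either gets a signal at some trial $j\le k$ or reaches $k$ null trials. By the last two displays, his continuation payoff in each case is at most the value of $a$ at his belief. These beliefs average to $\mu_t$, so
\[
V_t\le u(\mu_t,a)-c .
\]
As $a\in A_t$, this contradicts \eqref{eq:work}.
\end{proof}

\section{Necessity of Dynamic Contracts}\label{apx:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The hypotheses imply $c<\frac18$, $\kappa\le\frac14$, $2\kappa\le\lambda_0\le\frac12$ and $q_0,q_1\ge\frac12$. They also imply $\eta<\kappa_0/4<\Delta$, so that $\lambda_0^L-\lambda_1^L=\Delta-\eta>0$.

\medskip\noindent\textbf{Step One: A dynamic contract.} Let $n$ be the effort induced by the menus
\[
\M_t=\Bigl\{(0,1),\ \Bigl(\frac{\mu_t}{1-\mu_t},\,0\Bigr)\Bigr\},
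\]
which are feasible because $\mu_t<\frac12$. After $n$ null trials, $(0,1)$ is a best element of $A_n$. If $n<T$, the agent could run one more trial and switch to the other option of $\M_{n+1}$ only after $L$. This would raise his expected reward by
\[
\mu_n\Bigl(\frac{\lambda_0^Lq_1}{q_0}-\lambda_1^L\Bigr)
=\mu_n\Bigl(\Delta-\eta-\frac{\lambda_0^L\eta}{q_0}\Bigr)\ge\mu_n\Delta-\eta .
\]
Lemma~\ref{lem:stop} then gives $\mu_n\Delta<c+\eta$. If $n=T$, the horizon condition gives the same inequality. Since $D\Delta>c+\eta$, we have $n\ge1$.

Put $\tau=\tau^*\ge n$ and $p=\mu_{\tau-1}$. Then $p-\mu_\tau=p(1-p)\eta/\bigl((1-p)q_0+pq_1\bigr)\le\eta$ and $\mu_\tau\le\mu_n$. Therefore
\begin{equation}\label{eq:p}
p\Delta\le c+2\eta
\qquad\text{and}\qquad
D-p\ge(D-p)\Delta\ge\kappa_0-2\eta\ge\kappa_0/2 .
\end{equation}

\medskip\noindent\textbf{Step Two: No static contract matches it.} Suppose a static contract $A$ induces $\tau$. For $r\in A$, define the convex function
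\[
F_r(\mu)=\sum_{s\in\{L,R\}}\max_{y\in A}\bigl[(1-\mu)\lambda_0^sy_0+\mu\lambda_1^sy_1\bigr]-\lambda_0u(\mu,r).
\]
Moving from plan $t$ to plan $t+1$ adds the rewards that follow a signal at trial $t+1$, costs $cP_t$, and replaces $\max_{y\in A}\pi_t\cdot y$ by $\max_{y\in A}\pi_{t+1}\cdot y$. Since $\pi_{t+1}\le(1-\lambda_0)\pi_t$ and rewards are nonnegative,
\begin{equation}\label{eq:increment}
W_{t+1}-W_t\le P_t\bigl(F_r(\mu_t)-c\bigr)\qquad\text{for every }r\in A .
\end{equation}
In particular, $W_\tau\ge W_{\tau-1}$ implies $F_r(p)\ge c$ for every $r\in A$.

Let $a$ and $b$ attain the maxima for $L$ and $R$, respectively, at $\mu=p$. In the following weighted average the state-$0$ terms cancel:
\[
c\le\frac{\lambda_0^L}{\lambda_0}F_a(p)+\frac{\lambda_0^R}{\lambda_0}F_b(p)
=p(\lambda_1^L-\lambda_0^L)a_1+p\Delta b_1\le(c+2\eta)b_1 .
\]
The last inequality uses \eqref{eq:p} and $\lambda_1^L<\lambda_0^L$. Comparing the two ends gives $1-b_1\le2\eta/c$. Since the average is at most $c+2\eta$, while $F_a(p)\ge c$ and $\lambda_0^R/\lambda_0\ge2\kappa$, we also get $F_b(p)\le c+\eta/\kappa$. With $\rho=\eta/(c\kappa)$, it follows that
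\[
F_b(p)\le c+\rho
\qquad\text{and}\qquad
F_b(1)\le\lambda_1-\lambda_0b_1=\eta+\lambda_0(1-b_1)\le\eta+\frac\eta c\le\rho .
\]
By convexity, for $\mu\in[p,1]$,
\[
F_b(\mu)-c\le\rho-c\,\frac{\mu-p}{1-p}\le\rho-c(\mu-p).
\]
Now sum \eqref{eq:increment} over $t<\tau$ with $r=b$. Every $\mu_t$ in the sum is at least $p$, the first term has $P_0=1$ and $\mu_0=D$, and $\sum_tP_t\le1/\lambda_0\le1/(2\kappa)$. By \eqref{eq:p} and slow drift,
\[
W_\tau-W_0\le\frac{\rho}{2\kappa}-c(D-p)\le\frac{\eta}{2c\kappa^2}-\frac{c\kappa_0}{2}<0 .
\]
So plan $\tau$ is not optimal under $A$, a contradiction.
\end{proof}

\end{document}
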